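\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Err}{\overline{\mathrm{err}}}

\begin{document}
\title{A Two-Thirds Law for Nonconvex Gradient-Domain\\ High-Order Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concave penalties on the singular values of gradient tensors are effective regularizers for large low-rank and smooth tensors. It has not been known which penalty is best, or whether nonconvexity improves the rate of recovery. This article answers both questions for noisy and one-bit completion of an order-$d$ tensor from $m$ random entries. For every concave penalty with its best weight, we determine up to constants the worst-case risk of the regularized least squares model on smooth rank-one tensors. The penalty $t^{2/3}$ attains the minimax rate $m^{-2/3}$ for every $d$. Up to constants, it is the only penalty that is optimal at all signal strengths. The convex correlated total variation cannot beat $m^{-(d+1)/(2d+1)}$ under any tuning, and at high resolution neither can MCP or SCAD. Next, we find the minimax rates for tensors whose gradients lie in a Schatten-$q$ ball, $0<q\le2$. They have an elbow at $q=2/3$. Finally, one round of thresholding on a small Tucker core attains all these rates, at a cost that does not depend on the size of the tensor. No incoherence condition is needed, and the rates contain no logarithmic factors.
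\end{abstract}

\section{\textbf{Introduction}}

\IEEEPARstart{M}{odern} sensors produce videos, spectral cubes and light fields of ever higher resolution. Often only a small part of such a tensor is recorded, and the recorded values are noisy or coarsely quantized. Recovery then rests on two priors, global low-rankness (\textbf{L}) and local smoothness (\textbf{S}).

The \textit{tensor correlated total variation} (T-CTV) \cite{wang} expresses both priors in one term, the tensor nuclear norm \cite{qin22} of the gradient tensors. Qin, Wang, Hou and Wang \cite{qin25} replaced the nuclear norm by an arbitrary concave function $\Phi$ of the singular values. They also treated one-bit data and accelerated the solver by Tucker compression. In their experiments, nonconvexity typically gains $1$--$2$ dB, the benefit of the \textbf{L}+\textbf{S} prior grows with the size of the tensor, and compression often costs little accuracy. They compare thirteen combinations of penalties numerically. Their theorems concern low-rank approximation and the convergence of the solver, and do not bound the recovery error.

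From the modeling side, the available guarantees cannot rank these penalties. The exact recovery statement of \cite{wang} assumes incoherent gradients and a sample size that grows with the side lengths. Its extension to other transforms \cite{peng} does not improve on the bounds for the plain nuclear norm. The closest result is due to Cao et al. \cite{cao}, who combine a transformed $\ell_1$ penalty on gradient singular values with an entrywise penalty. In favorable cases their error for an $n_1\times n_2\times n_3$ tensor is of order $n_3r(\max_ks_k^2)\log((n_1+n_2)n_3)/m$. Here $r$ is the tubal rank and $s_k$ counts nonzero gradient entries, so this bound also grows with the resolution. For matrices of given rank and Sobolev norm, Koltchinskii and Rangel \cite{kr} found the minimax rates up to logarithms, using other estimators; see also \cite{klt15}. Their rates include $m^{-2/3}$ for rank one. Thus that benchmark is known. What was open is which gradient-domain penalties reach it.

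From the computational side, it is natural to ask how far the data can be compressed before the statistical accuracy suffers.

One calculation underlies our answers. At frequency $N$, sampling noise has singular values of size $\sqrt{N/m}$, and differentiation multiplies them by $N$. Fitting one noise direction therefore lowers the loss by about $N/m$ and costs about $\Phi(N^{3/2}/\sqrt m)$. The two amounts balance at every frequency exactly when $\Phi(t)$ is of order $(t/m)^{2/3}$. The contributions of this article turn this calculation into theorems.

1) Firstly, we prove an oracle inequality for the model of \cite{qin25} that is free of the resolution, and a matching lower bound for every concave $\Phi$ (Theorems \ref{th:upper} and \ref{th:sharp}). They single out the exponent $2/3$. They also give a polynomial separation between nonconvex and convex gradient-domain regularization (Corollaries \ref{co:rates} and \ref{co:unique}).

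2) Secondly, we determine the minimax risk over Schatten-$q$ balls of gradients (Theorem \ref{th:minimax}). As $q$ falls from $2$ to $2/3$, it improves from the classical rate $m^{-2/(d+2)}$ of \cite{stone} to $m^{-2/3}$. Smaller $q$ brings no further gain.

3) Thirdly, we show that a Tucker core with sides of order $m^{1/3}$ suffices to attain these rates (Theorem \ref{th:fast}).

Several tools are borrowed. Oracle inequalities for singular value thresholding and Schatten penalties appear in \cite{klt11,rt}. Shrinking singular values in blocks of frequencies appears in \cite{matsuda}. The principle that a penalty below a minimal size overfits is from \cite{bm}. Lemmas \ref{le:interp} and \ref{le:sup} are matrix relatives of Agmon's and Hilbert's inequalities. \textbf{All proofs are given in the appendices.}

\section{\textbf{Notations and Preliminaries}}

Fix $d\ge2$. Throughout, $n\ge2$ is a power of two, $m\ge16$, and \textit{dyadic} means a power of two, including $1$. A tensor is a real function of $z=(x,x',w)\in\mathbb Z_n\times\mathbb Z_n\times\mathbb Z_n^{d-2}$. Inner products of vectors, matrices and tensors are averages over the entries, and $\|\cdot\|$ is the induced norm. Thus $\|Z\|^2=n^{-d}\|Z\|_F^2$. A matrix $B$ acts by $(Bv)(x)=n^{-1}\sum_{x'}B(x,x')v(x')$. Its singular values, spectral norm $\|B\|_{\op}$ and nuclear norm $\|B\|_\star$ refer to this operator.

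\begin{Definition}\textbf{(Slices and gradients)}
Write $Z(x,x',w)=\sum_jZ_j(x,x')e^{2\pi\mathrm i\,j\cdot w/n}$, where $j$ runs over the integer points of $(-n/2,n/2]^{d-2}$. Put $|j|=\max_{3\le k\le d}|j_k|$. For $d=2$ there is the single index $j=0$. The singular values of $Z$ are those of all its slices $Z_j$, as in the Fourier T-SVD \cite{qin22}. The gradient tensor $\partial_kZ$ is $n$ times the cyclic forward difference of $Z$ along mode $k$.
\end{Definition}

At frequency $l$ with $|l|\le n/2$, the operator $\partial_k$ multiplies by a scalar of modulus $\omega(l)=2n|\sin(\pi l/n)|\in[4|l|,2\pi|l|]$.

\begin{Definition}\textbf{(Regularizer)}
A \textit{penalty} is a concave nondecreasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Put
\[
P_\Phi(Z)=\sum_{k=1}^d\ \sum_{s}\Phi(s),
\]
where $s$ runs over the singular values of $\partial_kZ$. For $0<q\le2$, $P_q$ denotes the same sum with $s^q$ in place of $\Phi(s)$.
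\end{Definition}

Up to rescaling the argument and the value of $\Phi$, this is the GNHTCTV regularizer of \cite{qin25} with the FFT and all modes active. The case $P_1$ is T-CTV.

\begin{Assumption}\label{as:data}
The pairs $(z_i,y_i)$, $i\le m$, are i.i.d., $z_i$ is uniform, $\E[y_i|z_i]=X(z_i)$, and $\E[\exp(y_i^2)|z_i]\le3$.
\end{Assumption}

Sub-Gaussian data can be brought to this form by a change of units. The upper bounds need only Assumption \ref{as:data}. The lower bounds hold in each of two models, both of which satisfy it when $\|X\|_\infty\le1/2$:
\begin{itemize}
\item[(U)] \textit{unquantized:} $y_i=X(z_i)+g_i/2$ with $g_i$ standard Gaussian;
\item[(Q)] \textit{one-bit} \cite{chen}: $y_i=\operatorname{sign}(X(z_i)+\xi_i)$ with $\xi_i$ uniform on $[-1,1]$.
\end{itemize}
Fix $\alpha\in(0,1/2]$ and let $\mathbb B=\{Z:\|Z\|_\infty\le\alpha\}$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $d$ and $\alpha$. We write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for averages over the $m$ samples. The error of an estimator is measured by
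\[
\err=\|\hat X-X\|^2\qquad\text{or}\qquad\Err=\|\hat X-X\|^2+\|\hat X-X\|_m^2 .
\]

\begin{Definition}\label{de:blocks}\textbf{(Multiscale blocks)}
For dyadic $N\le n$, let $E_N$ average a vector over each of the $N$ dyadic intervals of length $n/N$. Let $Q_NZ$ have slices $E_NZ_jE_N$ for $|j|<N$, and zero slices otherwise. For $N\ge2$, the \textit{level-$N$ blocks} of $Z$ are
\[
(E_N-E_{N/2})Z_jE_N\ \text{ and }\ E_{N/2}Z_j(E_N-E_{N/2})\quad(|j|<N/2),\qquad E_NZ_jE_N\quad(N/2\le|j|<N).
\]
\end{Definition}

The $Q_N$ are nested orthogonal projections of rank at most $CN^d$. The tensor $Q_1Z$ is the mean of $Z$, and $Q_nZ=Z$. The level-$N$ blocks form an orthogonal decomposition of $Q_NZ-Q_{N/2}Z$. Sums over $N$ are always dyadic. Put
\[
\tau_N=\sqrt{N/m},\qquad t_N=N\tau_N,\qquad\text{so that}\qquad\tau_N^2=(t_N/m)^{2/3}.
\]
Let $n_*$ be the largest dyadic number not exceeding $\min\{n,m/\log^2m\}$. Set $\kappa=0$ if $n_*=n$, and $\kappa=\log^2m$ otherwise. So $\kappa=0$ once there are $\log^2m$ samples per index of a mode, even if the sampling rate $m/n^d$ is tiny.

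Besides the inequalities of Weyl and Mirsky and Assouad's lemma \cite{tsybakov}, we use three published facts.
\begin{itemize}
\item[(F1)] For a penalty $\Phi$ and matrices $A,B$, $\sum_i\Phi(\sigma_i(A+B))\le\sum_i\Phi(\sigma_i(A))+\sum_i\Phi(\sigma_i(B))$ (Rotfel'd's inequality \cite{thompson}). Hence $P_\Phi$ is subadditive.
\item[(F2)] Let $G$ be an $N\times N$ matrix with independent centered Gaussian entries of variance at most $\sigma_*^2$. If every row sum and column sum of the variances is at most $\sigma^2$, then its usual spectral norm has mean at most $C(\sigma+\sigma_*\sqrt{\log2N})$ \cite{bvh}. It exceeds its mean by $u$ with probability at most $\exp(-u^2/2\sigma_*^2)$.
\item[(F3)] If $\varepsilon_i$ are independent signs, $\phi_i$ is $L_i$-Lipschitz and $\beta$ is any function, then $\E\sup_u[\sum_i\varepsilon_i\phi_i(u_i)-\beta(u)]\le\E\sup_u[\sum_i\varepsilon_iL_iu_i-\beta(u)]$ \cite{mz}.
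\end{itemize}

\section{\textbf{Fast Multiscale High-Order Tensor Approximation}}

\subsection{\textbf{Proposed Algorithm}}

Let $\delta_z$ be $n^d$ times the indicator of $z$. The tensor $Y=m^{-1}\sum_iy_i\delta_{z_i}$ is unbiased for $X$. As in \cite{qin25}, Algorithm \ref{al:fast} compresses first and thresholds afterwards. Here the Tucker factors are fixed (interval indicators and Fourier vectors), and the threshold depends on the scale. The constants $C_0,C_1$ are those of Lemmas \ref{le:compare} and \ref{le:noise}.

\begin{algorithm}[h]
\caption{Multiscale thresholding of a Tucker core.}\label{al:fast}
\KwIn{samples $(z_i,y_i)_{i\le m}$, dyadic core size $N_1\le n_*$.}
Form the core of $Q_{N_1}Y$ directly from the samples\;
For $2\le N\le N_1$, soft-threshold the singular values of each level-$N$ block at $2C_0C_1\tau_N$\;
\KwOut{$\tilde X=Q_1Y+{}$the thresholded blocks, in Tucker format.}
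\end{algorithm}

Conjugate slices are treated alike, so $\tilde X$ is real. There are $O(N_1^{d-2})$ slices, and the cost is $O(mN_1^{d-2}+N_1^{d+1})$ arithmetic operations for every $n$.

\subsection{\textbf{Theoretical Error Bound Analysis}}

\begin{Theorem}\label{th:fast}
Under Assumption \ref{as:data},
\[
\E\|\tilde X-X\|^2\le C\Big[\inf_Z\big\{\|Z-X\|^2+m^{-2/3}P_{2/3}(Z)\big\}+\frac{P_2(X)}{N_1^2}+\frac1m\Big].
\]
\end{Theorem}

\begin{Remark}
For bounded $P_2(X)$, a core size $N_1\asymp m^{1/3}$ makes the compression error $O(m^{-2/3})$. The cost is then $O(m^{(d+1)/3})$, which is linear in the sample size for matrices. The exponent $2/3$ appears in the bound although the algorithm never uses it.
\end{Remark}

\section{\textbf{Generalized Nonconvex Tensor Modeling}}

\subsection{\textbf{Generalized Nonconvex Model}}

Let $\hat X_\Phi$ be any measurable choice of a global minimizer of
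\begin{equation}\label{eq:model}
\min_{Z\in\mathbb B}\ \mathcal F(Z),\qquad\mathcal F(Z)=\frac1{2m}\sum_{i=1}^m\big(y_i-Z(z_i)\big)^2+P_\Phi(Z).
\end{equation}
For one-bit data this is the GNOBHTC model of \cite{qin25}. The weight is absorbed in $\Phi$, which is deterministic but may depend on $m$, $n$ and the signal class.

\begin{Definition}\textbf{(Overfitting scale)}
For $b>0$, let $N_b(\Phi)$ be the largest dyadic $N\in[2,n_*]$ with $\Phi(t_N)<b\,\tau_N^2$. If there is none, put $N_b(\Phi)=1$.
\end{Definition}

\subsection{\textbf{Theoretical Error Bound Analysis}}

\begin{Theorem}\label{th:upper}
There is a constant $C_\star$ such that the following holds under Assumption \ref{as:data}, for all $n$ and $m$. If the penalty satisfies $\Phi(t)\ge C_\star\kappa t/m$ for all $t$, then
\[
\E\,\Err(\hat X_\Phi)\le C\Big[\inf_{Z\in\mathbb B}\big\{\|Z-X\|^2+P_\Phi(Z)\big\}+\frac{N_{C_\star}(\Phi)^d}{m}\Big].
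\]
In particular, the last term equals $1/m$ for
\begin{equation}\label{eq:star}
\Phi_\star(t)=C_\star\big[(t/m)^{2/3}+\kappa t/m\big].
\end{equation}
\end{Theorem}

\begin{Remark}
The weight in (\ref{eq:star}) depends on the units of the data but on no property of $X$. The conclusion persists if $(t/m)^{2/3}$ is capped at $n_*/m$. When $\kappa=0$, the hypothesis on $\Phi$ is void and $\Phi_\star$ is a pure power. With its linear term, $\Phi_\star$ covers even $m\ll n$, where most rows contain no sample and low-rankness alone cannot give consistency.
\end{Remark}

The bound is sharp for every penalty, already on the simplest \textbf{L}+\textbf{S} class
\[
\mathcal R(R)=\big\{X(z)=u(x)v(x'):\ \|X\|_\infty\le\alpha/2,\ \|\partial_1X\|\le R,\ \|\partial_2X\|\le R\big\}.
\]
Define
\[
L_b(\Phi,R)=\min\{1,R^2,\Phi(R)\}+\min\{1,N_b(\Phi)^d/m\}.
\]

\begin{Theorem}\label{th:sharp}
There is a constant $c_\star>0$ such that the following holds in models (U) and (Q). If $n\le m/\log^2m$ and $1\le R^2m\le n^3$, then every penalty $\Phi$ satisfies
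\[
c\,L_{c_\star}(\Phi,R)\le\sup_{X\in\mathcal R(R)}\E\,\Err(\hat X_\Phi)\le C\,L_{C_\star}(\Phi,R).
\]
Moreover, $\sup_{X\in\mathcal R(R)}\E\,\err(\hat X_\Phi)\ge c\min\{L_{c_\star}(\Phi,R),\,m/n^d\}$.
\end{Theorem}

\begin{Remark}
The first term of $L_b$ is shrinkage bias and the second is fitted noise. Since $N_b(\Phi)=N_1(\Phi/b)$, the two sides differ only by a constant change of weight. Hence, for every penalty,
\[
\inf_{\lambda>0}\ \sup_{X\in\mathcal R(R)}\E\,\Err(\hat X_{\lambda\Phi})\asymp\inf_{\lambda>0}L_1(\lambda\Phi,R).
\]
\end{Remark}

\section{\textbf{Typical Applications}}

\subsection{\textbf{Comparison of Popular Penalties}}

\begin{Corollary}\label{co:rates}
Let $m^{1/3}\le n\le m/\log^2m$. In model (U) or (Q), write $\rho(\Phi)=\sup_{X\in\mathcal R(1)}\E\,\Err(\hat X_\Phi)$.

1) For the power penalties,
\[
\inf_{\lambda>0}\rho(\lambda t^p)\asymp
\begin{cases}
m^{-2/3}\,(n^3/m)^{(2-3p)/6},&0<p\le2/3,\\[2pt]
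m^{-1+dp/(2d-2+3p)},&2/3\le p\le1.
\end{cases}
\]
In particular, the best-tuned T-CTV has risk of order $m^{-(d+1)/(2d+1)}$.

2) If $\frac12\min\{\lambda t,\mu\}\le\Phi(t)\le\min\{\lambda t,\mu\}$ for some $\lambda,\mu>0$, then
\[
\rho(\Phi)\ge c\min\{n/m,\ m^{-(d+1)/(2d+1)}\}.
\]
This covers MCP, SCAD, capped $\ell_1$ and transformed $\ell_1$ with arbitrary parameters. For $\Phi(t)=\lambda\log(1+t/\gamma)$, the same holds with $n/(m\log m)$ in place of $n/m$.
\end{Corollary}

\begin{Remark}
For third-order tensors, the rates of T-CTV and of the exponent $2/3$ are $m^{-4/7}$ and $m^{-2/3}$. Exponents below $2/3$ deteriorate as the resolution grows. Once $n\ge\sqrt m$, the penalties of part 2) have no better rate than T-CTV. By the last claim of Theorem \ref{th:sharp}, each bound also holds for $\err$ alone whenever the sampling rate $m/n^d$ is at least that bound.
\end{Remark}

\begin{Corollary}\label{co:unique}
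Let $n\le m/\log^2m$. In model (U) or (Q), suppose that one penalty $\Phi$ satisfies $\sup_{\mathcal R(R)}\E\,\Err(\hat X_\Phi)\le K(R/m)^{2/3}$ for every $R\in[t_1,t_n]$. Then there is $C_K$, depending only on $K,d,\alpha$, with
\[
C_K^{-1}(t/m)^{2/3}\le\Phi(t)\le C_K(t/m)^{2/3}\qquad\text{for}\quad C_Kt_1\le t\le\min\{t_n,m/C_K\}.
\]
The penalty $\Phi_\star$ satisfies the hypothesis with $K=C$, and no estimator improves on the order $(R/m)^{2/3}$.
\end{Corollary}

\subsection{\textbf{Minimax Unquantized and Quantized Recovery}}

For $0<q\le2$, define
\[
\mathcal B_q(R)=\{X:\|X\|_\infty\le\alpha/2,\ P_q(X)\le R^q\},\qquad
r_q=\frac{(R^2m)^{\gamma_q}}m,\qquad
\gamma_q=\max\Big\{\frac13,\frac{dq}{2d-2+3q}\Big\}.
\]
The two expressions in $\gamma_q$ agree at $q=2/3$ for every $d$.

\begin{Theorem}\label{th:minimax}
Suppose that $1\le R^2m\le n_*^3$ and $r_q\le1$. In models (U) and (Q),
\[
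\inf_{\hat X}\ \sup_{X\in\mathcal B_q(R)}\E\|\hat X-X\|^2\asymp r_q .
\]
Algorithm \ref{al:fast} attains this rate for all $q$ and $R$ simultaneously, provided $N_1\ge(R^2m)^{1/3}$; the choice $N_1=n_*$ always qualifies. The estimator $\hat X_{\Phi_\star}$ has risk at most $C(r_q+\kappa R/m)$ if $q\le2/3$, and also if $q\le1$ and $R\le\alpha/24$.
\end{Theorem}

\section{\textbf{Conclusions and Future Work}}

In this article, we determined how the accuracy of gradient-domain tensor recovery depends on the concave penalty. The exponent $2/3$ is optimal for every tensor order, because it reproduces the noise level at every scale. The separation from T-CTV is a statement about the family $P_\Phi$. It does not exclude other convex methods, and Algorithm \ref{al:fast} is one.

The results on (\ref{eq:model}) concern global minimizers. We do not prove that ADMM finds them, and Algorithm \ref{al:fast} is our polynomial-time substitute. The lower bounds assume noise or dithering of constant size. Sharp rates for vanishing noise, for unequal side lengths and for other transforms are left to future work.

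\appendices

\section{\textbf{Deterministic Lemmas}}

The Cauchy--Schwarz inequality on each dyadic interval gives
\begin{equation}\label{eq:poincare}
\|u-E_Nu\|\le\|\partial u\|/N .
\end{equation}
Hence $I-E_N=T\partial$ for some $T$ with $\|T\|_{\op}\le1/N$. The three types in Definition \ref{de:blocks} split the blocks of a slice $Z_j$ into three \textit{families}. The third family has one block if $j\neq0$ and none otherwise. Attach to the families the modes $k=1$, $k=2$, and a mode $k\ge3$ with $|j_k|=|j|$. By (\ref{eq:poincare}) and $\omega(l)\ge4|l|$, a level-$N$ block $B$ attached to mode $k$ satisfies the first of the bounds
\begin{equation}\label{eq:blocks}
\sigma_i(B)\le\frac2N\,\sigma_i\big((\partial_kZ)_j\big),\qquad\|Z-Q_NZ\|^2\le\frac{P_2(Z)}{N^2}.
\end{equation}
The second follows in the same way from the orthogonal splitting $Z_j-E_NZ_jE_N=(I-E_N)Z_j+E_NZ_j(I-E_N)$.

\begin{Lemma}\label{le:interp}
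Let $N_0<N_1\le n$ be dyadic and $A>0$. Put
\[
\psi(t)=\min\Big\{\frac t{\sqrt{N_0m}},\ A^{-1/3}\Big(\frac tm\Big)^{2/3},\ \frac{N_1}{Am}\Big\}.
\]
Then every tensor satisfies
\[
\sum_{N_0<N\le N_1}\tau_N\sum_{B\text{ of level }N}\|B\|_\star\le A\|Z\|^2+CP_\psi(Z).
\]
\end{Lemma}

\begin{proof}
Fix $j$ and consider the first family. Let $(v_i)$ be an orthonormal basis of right singular vectors of $(\partial_1Z)_j$, with singular values $s_i$. Put $b_i=\|Z_jv_i\|$, so that $\sum_ib_i^2=\|Z_j\|^2$. The basis does not depend on $N$, and by (\ref{eq:poincare}) the level-$N$ block satisfies
\[
\|B\|_\star\le\sum_i\|(E_N-E_{N/2})Z_jv_i\|\le\sum_i\min\{b_i,2s_i/N\}.
\]
The second family is treated by transposition. For the third, the same bound holds with $b_i=\sigma_i(Z_j)$ and $s_i=\omega(j_k)b_i\ge2Nb_i$.

Summing geometric series gives, for all $b,s\ge0$,
\[
\sum_{N_0<N\le N_1}\tau_N\min\{b,2s/N\}\le C\min\Big\{\frac s{\sqrt{N_0m}},\ \sqrt{\frac{bs}m},\ b\sqrt{\frac{N_1}m}\Big\}\le\frac A3b^2+C\psi(s).
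\]
The middle bound comes from splitting the sum at $N=s/b$. The last step is Young's inequality, applied to $\sqrt{bs/m}=(Ab^2)^{1/4}(A^{-1/3}(s/m)^{2/3})^{3/4}$ and to $b\sqrt{N_1/m}$. Now sum over $i$, over $j$ and over the three families.
\end{proof}

\begin{Lemma}\label{le:sup}
Take points $z_i=(x_i,x_i',w_i)$, scalars $\gamma_i$ and a dyadic $N\le n$. Let $\Lambda$ bound both $\sum_{x_i\in I}|\gamma_i|$ and $\sum_{x'_i\in I}|\gamma_i|$ for every dyadic interval $I$ of length $n/N$. Then
\[
\Big|\sum_i\gamma_i(Z-Q_NZ)(z_i)\Big|\le12\Lambda P_1(Z).
\]
In particular, $\|Z-Q_1Z\|_\infty\le12P_1(Z)$.
\end{Lemma}

\begin{proof}
Fix a matrix $B$ and a point $(x,x')$. Let $I_M\ni x$ and $I'_M\ni x'$ be the dyadic intervals of length $n/M$. The means of a vector $u$ over $I_{2M}$ and over $I_M$ differ by $\langle\partial u,h\rangle$ for some $|h|\le1_{I_M}$. Telescoping the means of $B$ over $I_M\times I_M'$, one coordinate at a time, gives
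\[
(B-E_NBE_N)(x,x')=\langle\partial_1B,K^1\rangle+\langle\partial_2B,K^2\rangle,\qquad|K^k|\le2\sum_{N\le M<n}M\,1_{I_M\times I'_M},
\]
with kernels that do not depend on $B$. The unit vectors $\sqrt M1_{I_M}$ have Gram matrix $(2^{-|\ell-\ell'|/2})_{\ell,\ell'}$, where $M=2^\ell$. Its norm is at most $6$. Therefore
\[
|\langle K^kv,u\rangle|\le12\,\|u1_{I_N}\|\,\|v1_{I'_N}\|.
\]
By Cauchy--Schwarz, the combination of these kernels over the points $(x_i,x_i')$, with coefficients of modulus $|\gamma_i|$, has spectral norm at most $12\Lambda$. So the parts $Z_j-E_NZ_jE_N$ contribute at most $12\Lambda\sum_j(\|(\partial_1Z)_j\|_\star+\|(\partial_2Z)_j\|_\star)$.

It remains to treat $E_NZ_jE_N$ for $|j|\ge N$. Its kernel is $N^21_{I_N\times I'_N}$. The same argument bounds its contribution by $N\Lambda\|Z_j\|_\star\le\Lambda\|(\partial_kZ)_j\|_\star$, where $|j_k|=|j|$. For the last claim, take $N=1$ and one point.
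\end{proof}

Finally, if $N=N_b(\Phi)<n_*$, then
\begin{equation}\label{eq:envelope}
\Phi(t)\ge\frac b2\min\Big\{\frac t{\sqrt{Nm}},\ \Big(\frac tm\Big)^{2/3},\ \frac{n_*}m\Big\}.
\end{equation}
Indeed, $\Phi(t_M)\ge bM/m$ for all dyadic $M\in[2N,n_*]$. Use concavity for $t\le t_{2N}$, and monotonicity between consecutive $t_M$ and beyond $t_{n_*}$.

\section{\textbf{Control of the Noise}}

Let $g_i$ be independent standard Gaussians, independent of the samples, and put $W=m^{-1}\sum_ig_i\delta_{z_i}$.

\begin{Lemma}\label{le:compare}
Let $\phi(u,z,y)$ be $(|y|+2)$-Lipschitz in $u$ on the values concerned. Put
\[
U(\Delta)=m^{-1}\sum_i\phi(\Delta(z_i),z_i,y_i)-\E\phi(\Delta(z_1),z_1,y_1).
\]
There is a universal $C_0$ such that, for every deterministic set of tensors and every real function $\beta$ on it,
\[
\E\sup_\Delta[U(\Delta)-\beta(\Delta)]\le\E\sup_\Delta[C_0\langle W,\Delta\rangle-\beta(\Delta)].
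\]
\end{Lemma}

\begin{proof}
Symmetrization and (F3) bound the left side by $\E\sup_\Delta[m^{-1}\sum_i\eta_i\Delta(z_i)-\beta(\Delta)]$, where $\eta_i=2\varepsilon_i(|y_i|+2)$. The supremum is convex in $\eta$. Given the locations, the $\eta_i$ are independent and symmetric. Assumption \ref{as:data} gives $\mathbb P(|\eta_i|>t\,|\,z_i)\le K\,\mathbb P(\sqrt8|g_i|>t)$ for all $t$, with a universal $K\geq1$.

Let $\zeta_i$ be independent Bernoulli$(1/K)$ variables. By Jensen's inequality, replacing $\eta_i$ by $K\zeta_i\eta_i$ increases the expectation. Since $|\zeta_i\eta_i|$ is stochastically dominated by $\sqrt8|g_i|$, symmetry and convexity allow a further replacement by $K\sqrt8g_i$.
\end{proof}

\begin{Lemma}\label{le:noise}
There is a constant $C_1$ with
\[
\sum_{N\le n_*}\ \sum_{|j|<N}N\,\E\big(\|E_NW_jE_N\|_{\op}-C_1\tau_N\big)_+^2\le C/m .
\]
\end{Lemma}

\begin{proof}
At level $N$ the dyadic intervals define $2N$ strips and $N^2$ cells in the variables $(x,x')$. Let $\mathcal G$ be the event that, for all $N\le n_*$, each strip holds at most $Cm/N$ samples and each cell at most $C(m/N^2+\log m)$. Since $m/N\ge\log^2m$, Chernoff's bound gives $\mathbb P(\mathcal G^c)\le m^{-d-2}$ for large $C$.

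In the basis of normalized indicators, the entry of $E_NW_jE_N$ for a cell is $(N/m)\sum g_ie^{-2\pi\mathrm i\,j\cdot w_i/n}$, summed over the samples in that cell. Given locations in $\mathcal G$, (F2) applies to the real part and to the imaginary part, with
\[
\sigma^2\le C\tau_N^2,\qquad\sigma_*^2\le C\tau_N^2/\min\{N,\log m\}.
\]
The conditional mean of the norm is thus at most $C\tau_N$. For large $C_1$, the conditional second moment of the excess is at most $C\tau_N^2e^{-(d+1)\min\{N,\log m\}}$. There are at most $(2N)^{d-2}$ indices $j$, and $N\le m$, so these terms sum to at most $C/m$.

For any locations, $\|E_NW_jE_N\|^2$ has conditional mean $N^2/m$. Hence $\mathcal G^c$ also contributes at most $C/m$.
\end{proof}

\begin{Lemma}\label{le:key}
There is a constant $C_2$ with the following property. Let $A,b>0$, let $h$ be dyadic, and put $N=N_b(\Phi)$. Suppose that
\[
b\ge C_2\max\{h^{-1/2},A^{-1/3},A^{-1}\}\qquad\text{and}\qquad\Phi(t)\ge C_2\kappa t/m\ \text{ for all }t .
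\]
Then
\[
\E\sup_{\|\Delta\|_\infty\le1}\Big[C_0\langle W,\Delta\rangle-A\|\Delta\|^2-\tfrac12P_\Phi(\Delta)\Big]\le\frac{C(hN)^d}{Am}+\frac Cm .
\]
\end{Lemma}

\begin{proof}
Put $N_0=\min\{hN,n_*\}$ and split $\Delta$ into three parts.

\textit{Coarse part.} We have $C_0\langle W,Q_{N_0}\Delta\rangle\le\frac A3\|\Delta\|^2+\frac CA\|Q_{N_0}W\|^2$. Also $\E\|Q_{N_0}W\|^2=\operatorname{rank}(Q_{N_0})/m\le CN_0^d/m$.

\textit{Middle part.} This is $(Q_{n_*}-Q_{N_0})\Delta$, and it is present only if $N_0=hN<n_*$. A level-$M$ block $B$ of $\Delta_j$ has rank at most $M$. Therefore
\[
|\langle W_j,B\rangle|\le C_1\tau_M\|B\|_\star+\big(\|E_MW_jE_M\|_{\op}-C_1\tau_M\big)_+\sqrt M\,\|B\| .
\]
Sum the first terms by Lemma \ref{le:interp}, with $N_1=n_*$ and a constant multiple of $A$. Sum the second terms by Cauchy--Schwarz and Lemma \ref{le:noise}. The middle part then contributes at most $\frac{2A}3\|\Delta\|^2+CP_\psi(\Delta)+\Xi/A$, where $\Xi\geq0$ does not depend on $\Delta$ and $\E\,\Xi\le C/m$. By (\ref{eq:envelope}) and the condition on $b$, we have $C\psi\le\Phi/4$ for large $C_2$.

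\textit{Fine part.} This is $\Delta-Q_{n_*}\Delta$, which vanishes if $\kappa=0$. Otherwise $m/n_*\le2\kappa$, so on $\mathcal G$ each level-$n_*$ strip holds at most $C\kappa$ samples. By Chernoff's bound and a union bound, outside an event of probability $Cm^{-2}$ the sum of $|g_i|$ over every such strip is at most $C\kappa$. Lemma \ref{le:sup} then bounds the contribution by $C\kappa P_1(\Delta)/m\le P_\Phi(\Delta)/4$. On the exceptional event, the whole supremum is at most $C_0m^{-1}\sum_i|g_i|$. By Cauchy--Schwarz, that event contributes at most $C/m$.
\end{proof}

\section{\textbf{Proofs of the Upper Bounds}}

\begin{proof}[Proof of Theorem \ref{th:fast}]
Let $S$ denote soft thresholding at $2\tau$. Let $B,D$ be matrices of size at most $N\times N$. We claim that
\begin{equation}\label{eq:svt}
\|S(B+D)-B\|^2\le C\sum_i\min\{\sigma_i(B)^2,\tau^2\}+CN(\|D\|_{\op}-\tau)_+^2 .
\end{equation}
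First suppose $\|D\|_{\op}\le\tau$. Let $B'$ keep the $r$ singular values of $B$ that exceed $\tau$. Then $\|B+D-B'\|_{\op}\le2\tau$, so $S(B+D)$ has rank at most $r$ and lies within $4\tau$ of $B'$ in spectral norm. Hence $\|S(B+D)-B'\|^2\le32r\tau^2$, which gives (\ref{eq:svt}). In general, clip the singular values of $D$ at $\tau$ and use that $S$ is $1$-Lipschitz for $\|\cdot\|$.

Apply (\ref{eq:svt}) to each block, with $\tau=C_0C_1\tau_N$ and with $B,D$ the blocks of $X$ and $Y-X$. The excess terms sum to at most $C\Psi(Y-X)$, where
\[
\Psi(V)=\sum_{N\le n_*}\sum_{|j|<N}N\big(\|E_NV_jE_N\|_{\op}-C_0C_1\tau_N\big)_+^2 .
\]
This function is convex, so it is a supremum of affine functions. Lemma \ref{le:compare} with $\phi=yu$, followed by Lemma \ref{le:noise}, gives $\E\Psi(Y-X)\le\E\Psi(C_0W)\le C/m$.

By Mirsky's inequality and the orthogonality of the blocks, $X$ may be replaced by any $Z$ in the remaining terms, at a cost $C\|X-Z\|^2$. By (\ref{eq:blocks}), a gradient singular value $s$ of $Z$ then contributes at most
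\[
C\sum_N\min\{s^2/N^2,\,N/m\}\le C(s/m)^{2/3}.
\]
Finally, $\E\|Q_1(Y-X)\|^2\le C/m$, and (\ref{eq:blocks}) bounds $\|X-Q_{N_1}X\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Take $C_\star=8C_2$, so that Lemma \ref{le:key} applies with $A=1/8$, $h=1$ and $b=C_\star$. Write $P=P_\Phi$ and $N=N_{C_\star}(\Phi)$. Fix $Z\in\mathbb B$ and put $\Delta=\hat X_\Phi-Z$, so that $\|\Delta\|_\infty\le1$. Let $U$ be the process of Lemma \ref{le:compare} on $\mathbb B-Z$ for $\phi=\frac12(y-Z(z))^2-\frac12(y-Z(z)-u)^2$. From $\mathcal F(\hat X_\Phi)\le\mathcal F(Z)$ and (F1),
\[
\tfrac12\|\hat X_\Phi-X\|^2-\tfrac12\|Z-X\|^2\le U(\Delta)+2P(Z)-P(\Delta).
\]
Lemmas \ref{le:compare} and \ref{le:key} give $\E U(\Delta)\le\E[\frac18\|\Delta\|^2+\frac12P(\Delta)]+CN^d/m$. Since $\|\Delta\|^2\le2\|\hat X_\Phi-X\|^2+2\|Z-X\|^2$, we obtain
\[
\E\big[\tfrac14\|\hat X_\Phi-X\|^2+\tfrac12P(\Delta)\big]\le\tfrac34\|Z-X\|^2+2P(Z)+CN^d/m .
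\]
The same lemmas with $\phi=u^2$ give $\E\|\Delta\|_m^2\le\E[\frac98\|\Delta\|^2+\frac12P(\Delta)]+CN^d/m$. Together with $\E\|Z-X\|_m^2=\|Z-X\|^2$, this bounds the error on the samples. Lastly, $\Phi_\star(t_N)\ge C_\star\tau_N^2$ for every $N$, so $N_{C_\star}(\Phi_\star)=1$.
\end{proof}

\section{\textbf{Proof of Theorem \ref{th:minimax}}}

\begin{Lemma}\label{le:fejer}
Let $1\le M_2,\dots,M_d\le M_1\le n/2$ be integers. Put $D=\prod_kM_k$ and $K=2^dD/M_1$. There are nonnegative tensors $V_1,\dots,V_D$ with $\sum_\ell V_\ell=1$ such that every $H=\sum_\ell a_\ell V_\ell$ satisfies
\[
2^{-d}D^{-1}\sum_\ell a_\ell^2\le\|H\|^2\le D^{-1}\sum_\ell a_\ell^2,\qquad\|\partial_kH\|\le2\pi M_1\|H\| .
\]
Each $\partial_kH$ has at most $K$ nonzero singular values, and $H$ is constant along every mode with $M_k=1$.
\end{Lemma}

\begin{proof}
Consider the Fej\'er kernel $f_M(s)=M^{-1}\sum_{|l|<M}(1-|l|/M)e^{2\pi\mathrm ils}\ge0$. Its $M$ translates by multiples of $1/M$ sum to $1$. By Parseval's identity, their Gram matrix on the grid $s=x/n$ is circulant, with eigenvalues $M^{-1}[(1-l/M)^2+(l/M)^2]\in[1/(2M),1/M]$, $0\le l<M$. Let the $V_\ell$ be the tensor products of such translates. All frequencies of $H$ are below $M_1$. It has at most $\prod_{k\ge3}2M_k$ nonzero slices, each of rank at most $M_2$, and so does each gradient.
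\end{proof}

Suppose $D\le m$, and take $a_\ell=\pm a$ with $a=\eta\sqrt{D/m}$ and $\eta\le\alpha/2$. Then $\|H\|_\infty\le a\le\alpha/2$. By Jensen's inequality, the mean of the $K$ largest singular values of $\partial_kH$ is at most their root mean square, which obeys
\begin{equation}\label{eq:rms}
\|\partial_kH\|/\sqrt K\le2\pi\eta M_1^{3/2}/\sqrt m .
\end{equation}

\textit{Lower bound.} In both models, the Kullback--Leibler divergence between the data laws of $H$ and $H'$ is at most $2m\|H-H'\|^2$. This is at most $8\eta^2$ if they differ in one sign. For small $\eta$, Assouad's lemma and the lower norm bound of Lemma \ref{le:fejer} show that every estimator has risk at least $ca^2=c\eta^2D/m$ on this family.

First take $M_1=\max\{1,\lfloor(R^2m)^{1/3}/2\rfloor\}$ and all other $M_k=1$. Then $H$ depends only on $x$. Its only nonzero gradient singular value is at most $2\pi M_1a\le R$ for small $\eta$. So the family lies in $\mathcal R(R)$ and in every $\mathcal B_q(R)$. In particular,
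\begin{equation}\label{eq:rankone}
\inf_{\hat X}\sup_{X\in\mathcal R(R)}\E\|\hat X-X\|^2\ge c(R/m)^{2/3}\ge c/m .
\end{equation}
This also settles $q\le2/3$. For $q>2/3$, take all $M_k$ equal to $M=\max\{1,\lfloor(R^2m)^{\gamma_q/d}/2\rfloor\}$. Then $D\le m$ and $D\asymp mr_q$. By (\ref{eq:rms}) and Jensen's inequality, $P_q(H)^{1/q}\le C\eta M^{(d-1)/q+3/2}/\sqrt m\le R$ for small $\eta$.

\textit{Upper bound.} Let $X\in\mathcal B_q(R)$. We construct $Z$ with
\begin{equation}\label{eq:approx}
\|Z-X\|^2+m^{-2/3}P_{2/3}(Z)\le Cr_q,\qquad P_q(Z)\le R^q .
\end{equation}
For $q\le2/3$, take $Z=X$. Otherwise choose a dyadic $N\le n$ with $N\asymp(R^2m)^{\gamma_q/d}$, and put $K=2^dN^{d-1}$. The tensor $Q_NX$ has at most $K$ nonzero singular values. By the splitting used for (\ref{eq:blocks}), the $q$th powers of the singular values of $X-Q_NX$ sum to at most $2(R/N)^q$. Define $\tau$ by $K\tau^q=2(R/N)^q$; then $\tau\asymp\tau_N$. Weyl's inequality, applied to the block diagonal matrix of all slices, gives $\sum_{i>K}\sigma_i(X)^q\le K\tau^q$.

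Let $Z$ keep the singular values of $X$ that exceed $\tau$. It is real, it has at most $2K$ nonzero singular values, and $\|X-Z\|^2\le2K\tau^2$. Each $Z_j$ equals $X_j$ times a projection on the right, and also $X_j$ times a projection on the left. Therefore $P_q(Z)\le P_q(X)$. H\"older's inequality gives
\[
P_{2/3}(Z)\le(2dK)^{1-2/(3q)}R^{2/3}\le CK(N\tau)^{2/3}.
\]
Both terms in (\ref{eq:approx}) are thus at most $CKN/m\le Cr_q$.

Since $P_2(X)/N_1^2\le R^2/N_1^2\le r_q$, Theorem \ref{th:fast} gives the claim for Algorithm \ref{al:fast}. If $q\le1$, then $P_1(Z)\le R$. For $q\le2/3$ we have $Z=X\in\mathbb B$. For $q\leq1$ and $R\le\alpha/24$, Lemma \ref{le:sup} gives $\|Z\|_\infty\le\|X\|+12R\le\alpha$. In both cases Theorem \ref{th:upper} gives the claim for $\hat X_{\Phi_\star}$. \hfill$\square$

\section{\textbf{Proofs of Theorem \ref{th:sharp} and Its Corollaries}}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
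Here $n_*=n$ and $\kappa=0$. For the upper bound, apply Theorem \ref{th:upper} with $Z=X$, for which $P_\Phi(Z)\le2\Phi(R)$. Apply it also with $Z=Q_1X$, for which $P_\Phi(Z)=0$ and $\|Z-X\|^2\le2R^2$. Finally use $\Err\le2$.

For the lower bounds, write $\hat X=\hat X_\Phi$, $P=P_\Phi$ and $N=N_{c_\star}(\Phi)$, where $c_\star$ is fixed in Step 1. Let $\rho_0=\sup_{\mathcal R(R)}\E\,\err$. By (\ref{eq:rankone}), $\rho_0\ge c(R/m)^{2/3}\ge c/m$.

\textit{Step 1: a weak penalty rewards fitting noise.} Suppose $N\ge2$ and let $X=0$. In Lemma \ref{le:fejer} take $M_1=N/2$ and, for $k\ge2$,
\[
M_k=\max\big\{1,\lfloor\tfrac12\min\{N,(m/N)^{1/(d-1)}\}\rfloor\big\}.
\]
Then $D\le m$ and $D\asymp\min\{N^d,m\}$. Put $S_\ell=\sum_iy_iV_\ell(z_i)$. We have $\E S_\ell^2\asymp m/D$, and $\E S_\ell^4\le C(m/D)^2$ because $0\le V_\ell\le1$ and $D\le m$. H\"older's inequality gives $\E|S_\ell|\ge c_1\sqrt{m/D}$.

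Let $H=a\sum_\ell\operatorname{sign}(S_\ell)V_\ell\in\mathbb B$, with $a=\eta\sqrt{D/m}$ and $\eta=\min\{c_1,\alpha/2,1/(2\pi)\}$. Then
\[
\E\langle y,H\rangle_m\ge c_1\eta D/m,\qquad\tfrac12\|H\|_m^2\le\eta^2D/(2m).
\]
By concavity and (\ref{eq:rms}), $P(H)\le dK\Phi(t_N)\le d2^{d+1}c_\star D/m$. Fix $c_\star=c_1\eta/(d2^{d+3})$. Then $\mathcal F(\hat X)\le\mathcal F(H)$ yields
\begin{equation}\label{eq:gain}
\E\big[\langle y,\hat X\rangle_m-P(\hat X)\big]\ge c\min\{1,N^d/m\}.
\end{equation}

Suppose $N^d>m$. Cauchy--Schwarz on the samples gives $\E\|\hat X\|_m^2\ge c$. Also $\langle y,\hat X\rangle_m=\langle Y,\hat X\rangle$ and $\E\|Y\|^2\le n^d/m$, so $\E\|\hat X\|^2\ge cm/n^d$. Since $L_{c_\star}\le2$, both lower bounds follow. From now on $N^d\le m$, and we show that $\rho_0\ge cL_{c_\star}(\Phi,R)$.

\textit{Step 2: the fitted noise is visible on the whole tensor.} Apply Lemma \ref{le:compare} with $\phi=(y-X(z))u$. Then apply Lemma \ref{le:key} with $b=c_\star$ and a constant $h\ge(C_2/c_\star)^2$. There is a constant $A_0$ such that, for all $A\ge A_0$ and all $X\in\mathcal R(R)$,
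\begin{equation}\label{eq:dom}
\E\langle y-X,\hat X\rangle_m\le A\,\E\|\hat X\|^2+\tfrac12\E P(\hat X)+\frac{CN^d}{Am}+\frac Cm,
\end{equation}
with $C$ independent of $A$. If $N\ge2$, combine (\ref{eq:dom}) for $X=0$ with (\ref{eq:gain}), and let $A$ be a large constant. This gives $N^d/m\le C\rho_0+C/m\le C\rho_0$. The same bound holds for $N=1$, since $\rho_0\ge c/m$.

\textit{Step 3: a strong penalty removes signal.} Put $\mu=\min\{1,R^2,\Phi(R)\}$ and $a^2=c_2\mu$, where $c_2$ is a small constant. It remains to prove $\rho_0\ge c\mu$. We may assume $a^2>(R/m)^{2/3}$, which is at least $R^2/n^2$. Then $l=\lfloor R/(2\pi a)\rfloor$ lies in $[1,n/2)$. Let
\[
X(z)=\sqrt2\,a\cos(2\pi lx/n).
\]
We have $\|X\|=a$, and $\partial_1X$ has the single nonzero singular value $\omega(l)a\in[R/\pi,R]$. So $X\in\mathcal R(R)$ for small $c_2$. If $\E\|\hat X-X\|^2>a^2/4$, we are done. Assume the contrary, so that $\E\|\hat X\|^2\le3a^2$.

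The tensor $\partial_1X$ is a rank-one matrix in the slice $j=0$. Hence the largest singular value of $\partial_1\hat X$ is at least
\[
\frac{|\langle\partial_1\hat X,\partial_1X\rangle|}{\|\partial_1X\|}=\frac{\omega(l)}a|\langle\hat X,X\rangle|\ge\frac R\pi\Big(1-\frac{\|\hat X-X\|}a\Big)_+ .
\]
Concavity gives $\Phi(\theta R)\ge\theta\Phi(R)$ for $\theta\in[0,1]$. Therefore $\E P(\hat X)\ge\Phi(R)/(2\pi)$.

On the other hand, $\mathcal F(\hat X)\le\mathcal F(0)$ implies $P(\hat X)\le\langle y-X,\hat X\rangle_m+\frac12\|X\|_m^2$. By (\ref{eq:dom}) with $A=A_0$,
\[
\frac{\Phi(R)}{4\pi}\le\big(3A_0+\tfrac12\big)a^2+\frac{CN^d}m .
\]
Since $a^2\le c_2\Phi(R)$, a small $c_2$ gives $\mu\le\Phi(R)\le CN^d/m$. This is at most $C\rho_0$ by Step 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:rates}]
1) Put $\lambda_N=N^{1-3p/2}m^{p/2-1}$. For $\Phi=\lambda t^p$, the inequality $\Phi(t_N)<b\tau_N^2$ means $\lambda<b\lambda_N$.

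If $p\le2/3$, then $\lambda_N$ is nondecreasing and $m^{-2/3}\le\lambda_n\le n/m$. The weight $\lambda=C_\star\lambda_n$ gives $N_{C_\star}=1$ and risk $O(\lambda_n)$. Conversely, either $\lambda\ge c_\star\lambda_n$, or $N_{c_\star}=n$ and $L_{c_\star}\ge n/m$. So the best risk is of order $\lambda_n$.

If $p\ge2/3$, then $\lambda_N$ is nonincreasing. Choose a dyadic $N\in[2,n]$ with $N\asymp m^{p/(2d-2+3p)}$, so that $\lambda_N\asymp N^d/m$. The weight $C_\star\lambda_N$ gives $N_{C_\star}<N$ and risk $O(\lambda_N)$. Conversely, either $\lambda\ge c_\star\lambda_N$ or $N_{c_\star}\ge N$.

2) If $N_{c_\star}(\Phi)=n$, then $L_{c_\star}\ge n/m$. So assume $\Phi(t_n)\ge c_\star n/m$, and hence $\mu\ge c_\star n/m$. If $\mu\le\lambda$, then $\Phi(1)\ge cn/m$. If $\mu>\lambda$, then $\Phi(1)\ge\lambda/2$ and $\Phi(t)\le\lambda t$. In that case $L_{c_\star}(\Phi,1)\ge\frac12L_{c_\star}(\lambda t,1)$, and the proof of part 1) applies.

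For the logarithm with $\gamma\ge1$, compare in the same way with $(\lambda/\gamma)t$. For $\gamma<1$, use $c_\star n/m\le\Phi(t_n)\le C\Phi(1)\log m$, which holds because $1\le t_n\le m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:unique}]
Take $R=t_1$, for which $(R/m)^{2/3}=1/m$. Theorem \ref{th:sharp} gives $\min\{1,N^d/m\}\le CK/m$ for $N=N_{c_\star}(\Phi)$. Since $N\le m$, this bounds $N$ in terms of $K$. If $N=n$, the stated range is empty for large $C_K$. Otherwise (\ref{eq:envelope}) gives the lower bound on $\Phi$ over $[t_N,t_n]$.

Taking $R=t$ gives $\min\{1,t^2,\Phi(t)\}\le CK(t/m)^{2/3}$. In the stated range, both $1$ and $t^2$ exceed the right side. This gives the upper bound on $\Phi$. The last sentence of the corollary follows from Theorem \ref{th:upper} and (\ref{eq:rankone}).
\end{proof}

\end{document}
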